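# Stability of reassembly in multi-marginal optimal transport: a logarithmic obstruction beyond one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reassembly, which Neufeld and Xiang use to turn solutions of relaxed multi-marginal optimal transport problems into feasible ones, is a discontinuous nearest-point projection in the 1-Wasserstein metric. We ask whether any procedure that restores the marginals, and leaves feasible inputs unchanged, can be Lipschitz continuous. For marginals with densities bounded above and away from zero on $[0,1]^d$, we prove that one exists if and only if $d=1$. For $d\ge2$ and regular marginals, every such procedure has modulus of continuity at least of order $\delta\log(1/\delta)/\log\log(1/\delta)$. The denominator disappears if the procedure is accurate up to a constant factor. An explicit procedure achieves the modulus $\delta\log(1/\delta)$ for arbitrary marginals. The same lower bounds hold for selections of approximately optimal transport plans.

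## 1. Introduction

In this paper, we study how stably the marginals of a probability measure can be corrected. Let $N\ge2$, let $\mu_1,\dots,\mu_N$ be probability measures on $\mathcal X:=[0,1]^d$, and let $\Gamma=\Gamma(\mu_1,\dots,\mu_N)$ be the set of their couplings. Neufeld and Xiang [14] approximate the problem
$$\inf_{\pi\in\Gamma}\int_{\mathcal X^N}f\,d\pi$$
by keeping only finitely many moment constraints. They then *reassemble* the infeasible solution $\pi$ by gluing it to $W_1$-optimal couplings of its marginals $\pi_i$ with $\mu_i$. For an $L_f$-Lipschitz cost, this raises the objective by at most $L_f\Delta(\pi)$, where
$$\Delta(\pi):=\sum_{i=1}^NW_1(\pi_i,\mu_i).$$

Since $\pi$ is computed numerically, one would like nearby inputs to give nearby outputs. Reassembly lacks this property (Remark 2.1). We therefore consider every possible substitute.

**Definition 1.1 (Reassembly rule).** A *reassembly rule* is a map $R:\mathcal P(\mathcal X^N)\to\Gamma$ with $R\pi=\pi$ for all $\pi\in\Gamma$. Its *approximation factor* and *modulus* are
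$$A_R:=\sup_{\pi\notin\Gamma}\frac{W_1(R\pi,\pi)}{\Delta(\pi)}\in[1,\infty],\qquad \omega_R(\delta):=\sup_{W_1(\pi,\pi')\le\delta}W_1(R\pi,R\pi').$$

A rule with finite $A_R$ retains the above error bound up to that factor, and every Lipschitz rule has finite $A_R$. Our question is whether a Lipschitz rule exists.

Reassembly is the $W_1$ case of the *shadow* of Eckstein and Nutz [6], who observed that shadows are metric projections. Kim [11] proved stability estimates for the $W_2$ shadow, with constants depending on the smoothness of the Brenier potentials of the input marginals. Ford [7] obtained Hölder stability estimates for optimal plans, and Gwozdz [9] showed that the ray-monotone selection of $W_1$-optimal plans is unstable. These works concern exact optimizers. They leave open whether giving up optimality can buy Lipschitz stability.

A second line of work concerns linear obstructions. Kislyakov [12] and Naor and Schechtman [13] showed that the planar transportation norm does not embed into $L^1$; see [8] for sharper distortion bounds. Bourgain and Brezis [1] showed that the divergence has no bounded linear right inverse in a related critical setting. These results do not decide our question, because a rule takes values in a Wasserstein space and the linear version of our problem is solvable (Remark 2.3).

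Our approach extracts from a rule a nonlinear substitute for the projection onto divergence-free vector fields. Long jumps in the output can carry flux that this substitute misses, and we control them using positivity. We then test the substitute against two Gaussian fields whose cross-covariance stays bounded although both contain many scales. Our contributions are the following.

1. For $d\ge2$, we prove that no Lipschitz rule exists if two of the marginals are non-singular, and we quantify the trade-off between $A_R$ and $\omega_R$ (Theorem 2.2).
2. We prove the same trade-off for selections of transport plans (Theorem 2.4).
3. For arbitrary marginals, we give a rule whose modulus is within a factor $\log\log(1/\delta)$ of the lower bound (Theorem 3.1).
4. For $d=1$ and densities bounded above and away from zero, we give a Lipschitz rule with constant independent of $N$ (Theorem 3.2).

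Section 2 states the lower bounds and Section 3 the upper bounds. All proofs are collected in Section 4.

## 2. Obstructions to stable reassembly

### 2.1. Settings and notations

We write $|\cdot|$ for the Euclidean norm and equip products with the sum of the metrics. Lebesgue measure is denoted by $\mathfrak L$, push-forwards by $\#$, and $\int F\,d\Pi$ by $\Pi(F)$. The positive constants $c,C$ may change from line to line and depend only on $d$ unless stated otherwise.

Projecting onto the coordinates gives $W_1(\pi,\pi')\ge\Delta(\pi)$ for all $\pi'\in\Gamma$, and reassembly attains equality. Hence $\Delta(\pi)$ is the distance from $\pi$ to $\Gamma$.

**Remark 2.1.** Let $d=1$, $N=2$, and let both marginals be uniform. Let $\pi^\pm$ be uniform on the two points $(\frac12+t,\frac12\pm t)$ and $(\frac12-t,\frac12\mp t)$. No optimal marginal coupling moves mass across $\frac12$. Thus every reassembly of $\pi^\pm$ is concentrated on $\{\pm(x-\frac12)(y-\frac12)\ge0\}$. The couplings concentrated on these two sets form disjoint compact subsets of $\Gamma$, while $W_1(\pi^+,\pi^-)\le2t$. So reassembly has no continuous selection.

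### 2.2. Lower bounds for reassembly rules

The next theorem is our main result.

**Theorem 2.2 (Logarithmic obstruction).** *Let $d\ge2$.*

*(i) If neither $\mu_1$ nor $\mu_2$ is singular with respect to $\mathfrak L$, then no reassembly rule is Lipschitz continuous.*

*Suppose further that each of $\mu_1,\mu_2$ has a positive Lipschitz density on some open ball. Then there are $c,\delta_0>0$, depending only on $\mu_1,\mu_2$, such that the following hold for $0<\delta\le\delta_0$.*

*(ii) Every reassembly rule $R$ satisfies*
$$\omega_R(\delta)\ge\frac{c\,\delta\log(1/\delta)}{\log\big(2\min\{A_R,\log(1/\delta)\}\big)}.\tag{2.1}$$

*(iii) Every map $R:\mathcal P(\mathcal X^N)\to\Gamma$ with $W_1(R\pi,\pi)\le\delta$ for all $\pi\in\Gamma$ has Lipschitz constant at least $c\log(1/\delta)/\log\log(1/\delta)$.*

*Proof.* Given in Section 4.1.

Statement (iii) covers regularized procedures, which alter feasible inputs by a small bias.

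**Remark 2.3 (The role of positivity).** For $N=2$, the affine map
$$\pi\mapsto\pi-(\pi_1-\mu_1)\otimes\mu_2-\mu_1\otimes(\pi_2-\mu_2)$$
restores both marginals, fixes $\Gamma$, and is 2-Lipschitz in the Kantorovich–Rubinstein norm. Its values are signed measures. Theorem 2.2 therefore depends on the output being non-negative.

### 2.3. Lower bounds for transport plans

Fix $\mu\in\mathcal P(\mathcal X)$. A *plan selection* assigns to every $\nu\in\mathcal P(\mathcal X)$ a coupling $S(\nu)\in\Gamma(\nu,\mu)$, with $S(\mu)$ the diagonal coupling. Let $\omega_S$ be its modulus for $W_1$, and let
$$A_S:=\sup_{\nu\ne\mu}\frac{\int|x-y|\,dS(\nu)}{W_1(\nu,\mu)}.$$
For $d=1$, the monotone coupling is optimal and 1-Lipschitz in $\nu$.

**Theorem 2.4 (Approximately optimal plans).** *Let $d\ge2$, and suppose that $\mu$ dominates a positive multiple of $\mathfrak L$ on some ball. Then every plan selection satisfies (2.1), with $S$ in place of $R$ and with $c,\delta_0$ depending only on $\mu$.*

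*Proof.* Given in Section 4.2.

## 3. Explicit construction of stable reassembly rules

### 3.1. Arbitrary marginals

The next result uses the dyadic coupling of Dereich, Scheutzow and Schottstedt [5] on a randomly shifted grid, a device from [3, 10]. What we add is the stability estimate.

**Theorem 3.1 (Dyadic rule).** *There is a family of reassembly rules $R_{\boldsymbol\mu}$, indexed by all $\boldsymbol\mu=(\mu_1,\dots,\mu_N)\in\mathcal P(\mathcal X)^N$, such that*
$$W_1(R_{\boldsymbol\mu}\pi,R_{\boldsymbol\mu'}\pi')\le C\delta\log(e+N/\delta)$$
*whenever $W_1(\pi,\pi')+\sum_iW_1(\mu_i,\mu_i')\le\delta$.*

*Proof.* Given in Section 4.3.

### 3.2. One-dimensional marginals

**Theorem 3.2 (Lipschitz rule).** *Let $d=1$, and let every $\mu_i$ have a density with values in $[1/M,M]$. Then there is a $CM^2$-Lipschitz reassembly rule, where $C$ is an absolute constant. In particular, the $N$-dimensional copulas form a Lipschitz retract of $(\mathcal P([0,1]^N),W_1)$, uniformly in $N$.*

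*Proof.* Given in Section 4.4.

Together with Theorem 2.2(i), this gives a dichotomy.

**Corollary 3.3.** *If all marginals have densities bounded above and away from zero on $[0,1]^d$, then a Lipschitz reassembly rule exists if and only if $d=1$.*

**Remark 3.4.** We do not close the $\log\log(1/\delta)$ gap between Theorems 2.2 and 3.1, and we do not claim that the dyadic rule has a finite approximation factor. We also do not know whether Theorem 3.2 extends to all marginals on the line.

## 4. Proofs of theoretical results

### 4.1. Proofs of results in Section 2.2

Let $D:=[-1,1]^d$ with $d\ge2$. A *field* is a bounded Borel map $v:D\to\mathbb R^d$. It is *incompressible* if $\mathrm{id}+v$ maps $D$ into $D$ and preserves $\mathfrak L|_D$. Let $\mathcal F$ be the set of 1-Lipschitz functions on $\mathbb R^d\times\mathbb R^d$ that vanish on the diagonal.

We first introduce test functions that measure flux. Let $Z$ have a smooth even density supported in the unit ball, and let $\theta\in(0,\frac12]$. For $x,y\in\mathbb R^d$, put $s=|x-y|$ and
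$$p(\tau):=(1-\tau)x+\tau y+\big(\theta+\tau(1-\tau)\big)sZ.$$
For bounded continuous $\zeta:\mathbb R^d\to\mathbb R^d$, define
$$F_\zeta(x,y):=\mathbb E_Z\int_0^1\langle\zeta(p(\tau)),p'(\tau)\rangle\,d\tau .$$

**Lemma 4.1.** *The map $\zeta\mapsto F_\zeta$ is linear, and:*

*(i) $F_\zeta\in C\log(1/\theta)\|\zeta\|_\infty\,\mathcal F$;*

*(ii) $|F_\zeta(x,y)-\langle\zeta(x),y-x\rangle|\le4\operatorname{Lip}(\zeta)s^2$;*

*(iii) $F_{\nabla\phi}(x,y)=\mathbb E_Z[\phi(y+\theta sZ)-\phi(x+\theta sZ)]$ for $\phi\in C_c^1(\mathbb R^d)$.*

*Proof.* Statement (ii) follows from $|p-x|\le2s$, $|p'|\le2s$ and $p(1)-p(0)=y-x$. Statement (iii) is the fundamental theorem of calculus.

For (i), consider the functions $\mathbb E\,\zeta(z+\lambda Z)$ and $\mathbb E\langle\zeta(z+\lambda Z),Z\rangle$ of $(z,\lambda)$. They are bounded by $\|\zeta\|_\infty$. Differentiating the density of $Z$ bounds their gradients by $C\|\zeta\|_\infty/\lambda$. Since $p'=y-x+(1-2\tau)sZ$, off the diagonal we obtain
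$$|\nabla F_\zeta|\le C\|\zeta\|_\infty\int_0^1\frac{d\tau}{\theta+\tau(1-\tau)}\le C\log(1/\theta)\|\zeta\|_\infty .$$
Finally, $|F_\zeta|\le2\|\zeta\|_\infty s$, so $F_\zeta$ is continuous and vanishes on the diagonal. ∎

The following proposition contains the main argument.

**Proposition 4.2.** *There are $c,\epsilon_0>0$, depending only on $d$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $1\le A\le L$. Suppose that every field $v$ is assigned a finite, non-negative, compactly supported measure $\Pi_v$ on $\mathbb R^d\times\mathbb R^d$. Suppose also that, for all fields $v,v'$, incompressible $v^*$, $F\in\mathcal F$ and 1-Lipschitz $\phi$,*

*(a) $|\Pi_v(F)-\Pi_{v'}(F)|\le L(\|v-v'\|_1+\epsilon)$;*

*(b) $\big|\int(\phi(y)-\phi(x))\,\Pi_v(dx,dy)\big|\le L\epsilon$;*

*(c) $\big|\Pi_v(F)-\int_DF(x,x+v^*(x))\,dx\big|\le A\|v-v^*\|_1+L\epsilon$.*

*Then $L\log(2A)\ge c\log(1/\epsilon)$.*

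*Proof.* Set
$$K:=\Big\lfloor\frac{\log_4(1/\epsilon)}{d+2}\Big\rfloor,\qquad t:=4^{-K},\qquad\gamma:=K^{-5},\qquad\theta:=c_0/A,$$
where $c_0=c_0(d)\le\frac12$ is chosen in Step 2. Then $\epsilon\le t^{d+2}$, and $K$ is large when $\epsilon_0$ is small. We may assume $L\le K$, since otherwise the conclusion holds.

Define $J(v,\zeta):=t^{-1}\Pi_{tv}(F_\zeta)$, which is linear in $\zeta$. By (a) and Lemma 4.1(i),
$$|J(v,\zeta)-J(v',\zeta)|\le\Lambda\|\zeta\|_\infty\big(\|v-v'\|_1+t^{d+1}\big),\qquad\Lambda:=CL\log(1/\theta).\tag{4.1}$$
We construct a random pair $(v,\zeta)$ in Step 1. We then bound $J(v,\zeta)$ from below in Step 2 and from above in Step 3.

*Step 1: two Gaussian fields.* Let $h_1,\dots,h_K,\tilde h_1,\dots,\tilde h_K$ be independent smooth centered Gaussian fields on $\mathbb R^2$ with covariance $e^{-|x-y|^2/2}$. We regard them as functions of the first two coordinates of $\mathbb R^d$. Fix $\chi\in C_c^\infty(\operatorname{int}D)$ equal to 1 on $\frac12D$, and put
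$$\psi(x):=\chi(x)\sum_{k=1}^K2^{-k}h_k(2^kx),\qquad\phi(x):=\chi(x)\sum_{k=1}^K2^{-k}\tilde h_k(2^kx),$$
$$w:=(-\partial_2\psi,\partial_1\psi,0,\dots,0),\qquad u:=\nabla\phi .$$
The field $w$ is divergence-free. Independence of the scales gives $\mathbb E|w(x)|^2=2K$ on $\frac12D$ and $\mathbb E|u(x)|^2\le CK$ everywhere.

Let $G$ be 1 plus the largest absolute value of a derivative of order at most two of $h_k$ or $\tilde h_k$ on $2^kD$, over all $k$. The corresponding maximum over one unit square has Gaussian tails by Fernique's theorem [2]. Stationarity and a union bound over $C4^K$ squares give $\mathbb EG^q\le C_qK^{q/2}$ for every $q\geq1$. Consequently,
$$\mathbb E\|w\|_2^2\ge2K,\qquad\mathbb E\big[G\|u\|_1\big]\le CK.\tag{4.2}$$

Summing over $k$, we see that $w$ and $u$ are bounded by $CKG$ and are $C2^KG$-Lipschitz. The $k$-th summand of $\phi$ has second differences at most $CG\min\{2^{-k},2^k|z|^2\}$. Therefore
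$$|\phi(x+z)+\phi(x-z)-2\phi(x)|\le CG|z|.\tag{4.3}$$

Now let
$$v:=w+\gamma u,\qquad\zeta:=w-\gamma^{-1}u.$$
Since $w$ and $u$ are independent, $\mathbb E[v(x)\zeta(y)^{\mathsf T}]=\mathbb E[w(x)w(y)^{\mathsf T}]-\mathbb E[u(x)u(y)^{\mathsf T}]$. In this difference, the terms containing a derivative of $\chi$ contribute $O(2^{-k})$ at scale $k$.

For the other terms, let $z_k\in\mathbb R^2$ consist of the first two coordinates of $2^k(x-y)$, and let $z_k^\perp$ be its rotation by a right angle. The gradient covariance at scale $k$ is $(I-z_kz_k^{\mathsf T})e^{-|z_k|^2/2}$. The identity matrices cancel in the difference, leaving the $2\times2$ block
$$\chi(x)\chi(y)\sum_k\big(z_kz_k^{\mathsf T}-z_k^\perp(z_k^\perp)^{\mathsf T}\big)e^{-|z_k|^2/2}.$$
As $z_{k+1}=2z_k$, this sum is bounded independently of $K$. Thus
$$\sup_{x,y}\big|\mathbb E[v(x)\zeta(y)^{\mathsf T}]\big|\le C.\tag{4.4}$$
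A cancellation of this kind also underlies the planar estimates in [1].

*Step 2: the lower bound.* We write $\mathcal E$ for any quantity of the form $C2^{-K}K^CG^C$. Its expectation tends to 0 as $K\to\infty$.

Let $\mathrm{id}+v^*$ be the time-$t$ flow of $w$. Then $v^*$ is incompressible, $|v^*|\le t\|w\|_\infty$, and
$$\|v^*/t-w\|_\infty\le t\|w\|_\infty\operatorname{Lip}(w)\le\mathcal E.$$
Hence (c) gives, for every $F\in\mathcal F$,
$$t^{-1}\Big|\Pi_{tv}(F)-\int_DF(x,x+v^*(x))\,dx\Big|\le A\gamma\|u\|_1+\mathcal E.\tag{4.5}$$
Applying (4.5) to a multiple of $F_w$ and using Lemma 4.1(i)–(ii), we get
$$J(v,w)\ge\|w\|_2^2-CA\log(1/\theta)\gamma K^2G^2-\mathcal E.\tag{4.6}$$

Next let $B(x,y):=\min\{s,2^Ks^2\}$ with $s=|x-y|$, so that $B\in2\mathcal F$. We claim that
$$|F_u(x,y)-(\phi(y)-\phi(x))|\le C\theta G\,B(x,y).$$
Indeed, by Lemma 4.1(iii), the symmetry of $Z$ and (4.3), the left side is at most $CG\theta s$. By Lemma 4.1(iii) again, it is also at most $\theta s^2\operatorname{Lip}(u)$.

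We integrate this inequality against the non-negative measure $\Pi_{tv}$. Using (b), then (4.5) and $t^{-1}B(x,x+v^*(x))\le2^Kt\|w\|_\infty^2\le\mathcal E$, we find
$$J(v,u)\le C\theta G\,t^{-1}\Pi_{tv}(B)+\mathcal E\le C\theta A\gamma\,G\|u\|_1+\mathcal E.\tag{4.7}$$
Combining (4.6) and (4.7),
$$J(v,\zeta)\ge\|w\|_2^2-Cc_0G\|u\|_1-CA\log(1/\theta)\gamma K^2G^2-\mathcal E.\tag{4.8}$$

By (4.2), we can choose $c_0$ so that $Cc_0G\|u\|_1$ has expectation at most $K/2$. The next term has bounded expectation, since $A\le K$, $\log(1/\theta)\le CK$ and $\mathbb EG^2\le CK$. For large $K$, the right side of (4.8) therefore has expectation at least $K$.

*Step 3: the upper bound.* Divide $D$ into cubes of side $t$. Identify the fields that are constant on each cube with vectors $\xi\in\mathbb R^m$, where $m=d(2/t)^d$. Choose a $C^1$ function $\lambda\ge0$ supported in $[-1,1]$ with $\lambda(a)+\lambda(a-1)=1$ on $[0,1]$. Put
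$$\lambda_n(\xi):=\prod_{l=1}^m\lambda(\xi_l/t-n_l),\qquad\tilde J(\xi,\eta):=\sum_{n\in\mathbb Z^m}\lambda_n(\xi)J(tn,\eta).$$

Neighboring points of $t\mathbb Z^m$ are at $L^1$-distance $t^{d+1}$. Each partial derivative of $\tilde J$ is a factor of size at most $C/t$ times a convex combination of differences of $J$ at neighboring points. So (4.1) yields
$$|\partial_{\xi_l}\tilde J(\xi,\eta)|\le C\Lambda t^d\|\eta\|_\infty.\tag{4.9}$$

From now on, let $\xi$ list the values of the random field $v$ at the centers of the cubes. If $\lambda_n(\xi)>0$, then $\|tn-v\|_1\le Ct(1+\operatorname{Lip}(v))$. Hence (4.1) gives $\tilde J(\xi,\zeta)\ge J(v,\zeta)-\mathcal E$. Together with (4.8), this shows
$$\mathbb E\tilde J(\xi,\zeta)\ge K-1.$$
Only pointwise inequalities for $J(v,\zeta)$ were used, so $v\mapsto\Pi_v$ need not be measurable.

For fixed $n$, the variable $J(tn,\zeta)$ is a bounded linear functional of $\zeta$. It is therefore centered and jointly Gaussian with $\xi$. Its covariance with $\xi_l$ is $J(tn,\eta_l)$, where $\eta_l:=\mathbb E[\xi_l\zeta]$ satisfies $\|\eta_l\|_\infty\le C$ by (4.4). Gaussian integration by parts gives
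$$\mathbb E[\lambda_n(\xi)J(tn,\zeta)]=\sum_{l=1}^m\mathbb E[\partial_l\lambda_n(\xi)]\,J(tn,\eta_l).$$
We may sum over $n$, because the norm of $J(tn,\cdot)$ grows at most linearly in $n$ and $\xi$ has Gaussian tails. By (4.9),
$$\mathbb E\tilde J(\xi,\zeta)=\sum_{l=1}^m\mathbb E\,\partial_{\xi_l}\tilde J(\xi,\eta_l)\le Cm\Lambda t^d\le C\Lambda .$$
Thus $K-1\le C\Lambda\le CL\log(2A)$. ∎

*Proof of Theorem 2.2.* Here constants may depend on $\mu_1,\mu_2$. We may assume $N=2$. Ot/herwise, replace $R$ by the map sending $\pi$ to the marginal of $R(\pi\otimes\mu_3\otimes\dots\otimes\mu_N)$ on the first two factors. This does not increase the modulus, the approximation factor or the bias.

*Step 1: charts.* Given $\epsilon\in(0,\epsilon_0]$, we find $\varrho>0$ and maps $\tau_1,\tau_2:2D\to\operatorname{int}\mathcal X$ such that
$$c\varrho|x-x'|\le|\tau_i(x)-\tau_i(x')|\le C\varrho|x-x'|,$$
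and such that $m_i(E):=\varrho^{-d}\mu_i(\tau_i(E))$ is within $\epsilon$ of $\mathfrak L|_{2D}$ in total variation.

Under the hypothesis of (i), choose an interior Lebesgue point $z_i$ at which the absolutely continuous part of $\mu_i$ has density $\alpha_i>0$ and the singular part has density zero. Then $\tau_i(x)=z_i+\varrho\alpha_i^{-1/d}x$ works for small $\varrho$.

Now suppose that $\mu_i$ has a positive Lipschitz density $g_i$ near a point, which we take as the origin. The map
$$\Theta_i(z_1,z'):=\Big(\int_0^{z_1}g_i(a,z')\,da,\ z'\Big)$$
is bi-Lipschitz near the origin and sends $\mu_i$ to $\mathfrak L$ there. In this case $\tau_i(x)=\Theta_i^{-1}(\varrho x)$ works with $\varrho$ independent of $\epsilon$.

*Step 2: perturbed couplings.* Let $m:=m_1\wedge m_2\wedge\mathfrak L|_{2D}$. It is within $3\epsilon$ of each of these three measures. Let $\sigma$ be any coupling of $\mu_1-\varrho^d\tau_{1\#}m$ and $\mu_2-\varrho^d\tau_{2\#}m$. For a field $v$, let $T_v(x)$ be the nearest point of $D$ to $x+v(x)$ if $x\in D$, and let $T_v(x)=x$ otherwise. Define
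$$\pi_v:=\varrho^d(\tau_1,\tau_2\circ T_v)_\#m+\sigma .$$
For all fields $v,v'$ and incompressible $v^*$,
$$W_1(\pi_v,\pi_{v'})\le C\varrho^{d+1}\|v-v'\|_1,\qquad\Delta(\pi_{v^*})\le C\varrho^{d+1}\epsilon.\tag{4.10}$$
For the second bound, note that the first marginal of $\pi_{v^*}$ is exact. Its second marginal differs from $\mu_2$ by at most $C\varrho^d\epsilon$ in total variation, within a set of diameter at most $C\varrho$.

*Step 3: applying Proposition 4.2.* Put $\delta:=\varrho^{d+1}\epsilon$. Suppose that $R$ maps into $\Gamma$ and that, for some $1\le A\le L$ and all $\pi,\pi'$,
$$W_1(R\pi,R\pi')\le L(W_1(\pi,\pi')+\delta),\qquad W_1(R\pi,\pi)\le A\Delta(\pi)+L\delta.\tag{4.11}$$

Let $b(x):=\min\{1,2-\|x\|_\infty\}\,x$ on $2D$. Define $\Psi_i:=b\circ\tau_i^{-1}$ on $\tau_i(2D)$ and $\Psi_i:=0$ elsewhere. Since $b$ vanishes on the boundary of $2D$, each $\Psi_i$ is $C/\varrho$-Lipschitz. Set
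$$\Psi\pi:=\varrho^{-d}(\Psi_1\times\Psi_2)_\#\pi,\qquad\Pi_v:=\Psi R\pi_v .$$
For $F\in\mathcal F$, the functional $\pi\mapsto(\Psi\pi)(F)$ is $C\varrho^{-d-1}$-Lipschitz. We check (a)–(c) with $CA,CL$ in place of $A,L$.

- Condition (a) follows from (4.10) and (4.11).
- In (b) we may assume $\phi(0)=0$. As $R\pi_v\in\Gamma$, the integral equals $\int\phi\circ b\;d(m_2-m_1)=O(\epsilon)$.
- For (c), (4.10) and (4.11) give $W_1(R\pi_v,\pi_{v^*})\le C\varrho^{d+1}(A\|v-v^*\|_1+L\epsilon)$. Moreover,
$$(\Psi\pi_{v^*})(F)=\int_DF(x,x+v^*(x))\,m(dx)+(\Psi\sigma)(F).$$
The measure $\Psi\sigma$ has mass at most $6\epsilon$ outside $(0,0)$, and $|F|\le C$ on $2D\times2D$. Dropping the last term and replacing $m$ by $\mathfrak L$ therefore costs $O(\epsilon)$.

We conclude that
$$L\log(2A)\ge c\log(1/\epsilon).\tag{4.12}$$

*Step 4: conclusion.* Let $R$ be a rule and put $L:=1+\omega_R(\delta)/\delta$. Subdividing the segment from $\pi$ to $\pi'$, which is a $W_1$-geodesic, gives
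$$W_1(R\pi,R\pi')\le(L-1)(W_1(\pi,\pi')+\delta).$$
Taking for $\pi'$ a nearest point of $\Gamma$ gives $W_1(R\pi,\pi)\le L\Delta(\pi)+L\delta$. So (4.11) holds with $A=\min\{A_R,L\}$.

If $R$ is Lipschitz, then $L$ stays bounded as $\epsilon\to0$, contradicting (4.12). This proves (i).

For (ii), $\varrho$ is fixed, so $\log(1/\epsilon)\ge\frac12\log(1/\delta)$ for small $\delta$. Either $L\ge\log(1/\delta)$, or $A\le\min\{A_R,\log(1/\delta)\}$ and (4.12) applies. Both cases give (2.1) for small $\delta$.

For (iii), (4.11) holds with $A=L=1+\operatorname{Lip}(R)$, and we conclude in the same way. ∎

### 4.2. Proofs of results in Section 2.3

*Proof of Theorem 2.4.* Constants may depend on $\mu$. Choose a homothety $\tau$ and $a>0$ with $\mu\ge a\,\tau_\#\mathfrak L|_D$. With $T_v$ as above, let $\pi_v$ be the sum of $a(\tau,\tau\circ T_v)_\#\mathfrak L|_D$ and the diagonal coupling of $\mu-a\,\tau_\#\mathfrak L|_D$. Let $\nu_v$ be its second marginal, and put
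$$\Pi_v:=a^{-1}(\tau^{-1}\times\tau^{-1})_\#\big(\pi_v+S(\nu_v)\big).$$
Set $\epsilon:=\delta$, $L:=1+\omega_S(\delta)/\delta$ and $A:=\min\{A_S,L\}$. We again check (a)–(c) with $CA,CL$ in place of $A,L$.

We have $W_1(\nu_v,\nu_{v'})\le W_1(\pi_v,\pi_{v'})\le C\|v-v'\|_1$, so subdivision gives (a). Both marginals of $\pi_v+S(\nu_v)$ equal $\mu+\nu_v$, which gives (b).

If $v^*$ is incompressible, then $\nu_{v^*}=\mu$. Using either the definition of $A_S$ or comparison with the diagonal plan $S(\mu)$, we obtain
$$\int|x-y|\,dS(\nu_v)\le A\,W_1(\nu_v,\mu)+L\delta\le CA\|v-v^*\|_1+L\delta .$$
Since $|F(x,y)|\le|x-y|$ for $F\in\mathcal F$, this and the bound on $W_1(\pi_v,\pi_{v^*})$ give (c). Thus (4.12) holds, and (2.1) follows as in Step 4 above. ∎

### 4.3. Proofs of results in Section 3.1

*Proof of Theorem 3.1.* For non-zero vectors $p,p'$, the triangle inequality gives
$$\|p\|_1\,\Big\|\frac p{\|p\|_1}-\frac{p'}{\|p'\|_1}\Big\|_1\le2\|p-p'\|_1.\tag{4.13}$$
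For probability vectors $a,b$, consider the coupling matrix
$$P(a,b):=\operatorname{diag}(a\wedge b)+\frac{(a-b)^+\,((b-a)^+)^{\mathsf T}}{\|(b-a)^+\|_1},$$
where the last term is zero if $a=b$. By (4.13), $P$ is Lipschitz for the entrywise $\ell^1$ norms, with an absolute constant.

*Step 1: correcting one marginal.* Fix $\xi\in[0,1)^d$ and subdivide $Q_0:=-\xi+[0,2)^d\supset\mathcal X$ dyadically. Let $X\sim\nu$, and let $\mu$ be the target marginal. For a cube $Q$ with children $q$, write $a_q:=\nu(q)/\nu(Q)$ and $b_q:=\mu(q)/\mu(Q)$. We draw nested cubes $Q_0\supset Q_1\supset\cdots$ as follows. Given $Q_k=Q$:

- if $X$ lies in a child $q$ of $Q$, choose $Q_{k+1}=q'$ with probability $P(a,b)_{qq'}/a_q$;
- if $X\notin Q$, choose $Q_{k+1}=q'$ with probability $b_{q'}$.

The probability of $\{Q_k=Q\}$ given $X=x$ is constant over $x\in Q$. So, conditionally on $\{X\in Q_k=Q\}$, the law of $X$ is $\nu(\cdot\,|\,Q)$. In both cases above, the next cube thus has conditional law $b$.

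By induction, $\mathbb P(Q_k=Q)=\mu(Q)$, and undefined ratios are almost surely never needed. The limit point $Y$ of the cubes therefore has law $\mu$. If $\nu=\mu$, then $P$ is diagonal and $Y=X$.

*Step 2: stability.* Let $(X,X')$ be any coupling of $\nu,\nu'$, and let $\mu'$ be a second target. Run both constructions, coupling their transitions maximally while the cubes agree. Put
$$e_k:=\mathbb P(X,X'\text{ lie in different level-}k\text{ cubes})+\sum_{q\text{ of level }k}|\mu(q)-\mu'(q)|.$$
Then $\sum_q|\nu(q)-\nu'(q)|\le2e_k$. Also $m_Q:=\mathbb P(X\in Q_{k-1}=Q)\le\min\{\nu(Q),\mu(Q)\}$.

The probability that the cubes first disagree at level $k$ is at most
$$e_k+\sum_Q\mu(Q)\|b-b'\|_1+\sum_Qm_Q\sum_qa_q\Big\|\frac{P(a,b)_{q\cdot}}{a_q}-\frac{P(a',b')_{q\cdot}}{a'_q}\Big\|_1 .$$
Here $Q$ has level $k-1$, and undefined terms, which correspond to null events, are omitted. By (4.13), the inner sum is at most $C(\|a-a'\|_1+\|b-b'\|_1)$. A second use of (4.13) bounds the whole expression by $Ce_k$. Hence
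$$\mathbb E|Y-Y'|\le C\sum_{k\ge1}2^{-k}e_k .$$

*Step 3: averaging.* Take $\xi$ uniform and independent of $(X,X')$. The level-$k$ grid separates two points $x,x'$ with probability at most $C2^k|x-x'|$. Thus
$$\mathbb E_\xi\,e_k\le C\min\big\{1,\,2^k\big(\mathbb E|X-X'|+W_1(\mu,\mu')\big)\big\}.$$
Let $R_{\boldsymbol\mu}\pi$ be the law obtained by correcting each coordinate of a sample from $\pi$, with independent auxiliary randomness. This is a rule by Step 1. Starting from an optimal coupling of $\pi,\pi'$ and summing over the coordinates, we get
$$W_1(R_{\boldsymbol\mu}\pi,R_{\boldsymbol\mu'}\pi')\le C\sum_{k\ge1}2^{-k}\min\{N,2^k\delta\}\le C\delta\log(e+N/\delta).\qquad∎$$

### 4.4. Proofs of results in Section 3.2

For $g\in C[0,1]$, let $\mathcal Ig$ be its isotonic regression, that is, the derivative of the greatest convex minorant of $u\mapsto\int_0^ug$. We use the following classical facts [15].

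- The function $\mathcal Ig$ is continuous and non-decreasing. It is constant on each interval where the minorant is strictly below $\int_0^\cdot g$, and it equals $g$ at the other points of $(0,1)$, called contact points.
- The map $\mathcal I$ fixes non-decreasing functions and preserves order and integrals. It is therefore an $L^1$-contraction [4].

Two consequences follow from the first fact. For $0\le u<v\le1$,
$$\mathcal Ig(v)-\mathcal Ig(u)\le\sup_{u\le u'\le v'\le v}\big(g(v')-g(u')\big),\qquad\mathcal Ig(v)\le\sup_{a<v}\frac1{v-a}\int_a^vg.\tag{4.14}$$
For the first bound, use the first and last contact points in $[u,v]$. For the second, let $a\uparrow v$ if $v$ is a contact point, and otherwise take the left end of the interval containing $v$. The endpoint cases follow by continuity.

*Proof of Theorem 3.2.* The distribution functions of the $\mu_i$ and their inverses are $M$-Lipschitz, so we may assume that all $\mu_i$ are uniform. It suffices to construct a Lipschitz rule on the measures whose marginal quantile functions are homeomorphisms of $[0,1]$. These measures are dense and include the compact set $\Gamma$, so the rule then extends by continuity.

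*Step 1: a noise level.* Let $\nu$ have such a quantile function $q$, and define
$$g_-(u):=\min\{q(u),2q(u)-u\},\qquad g_+(u):=\max\{q(u),2q(u)-u\},$$
$$\alpha:=\mathcal Ig_-,\qquad\beta:=\mathcal Ig_+,\qquad r\circ q:=\tfrac14(\beta-\alpha).$$
Order preservation gives $\alpha\le q\le\beta$, so $r\ge0$. If $\nu$ is uniform, then $r=0$. By (4.14), the increments of $\alpha$ and $\beta$ lie between zero and twice those of $q$. Hence $r$ is $\frac12$-Lipschitz.

Let primes refer to a second measure $\nu'$. The contraction property gives $\|r\circ q-r'\circ q'\|_1\le\|q-q'\|_1=W_1(\nu,\nu')$. For every coupling $(X,X')$ of $\nu,\nu'$, it follows that
$$\mathbb E|r(X)-r'(X')|\le\tfrac12\mathbb E|X-X'|+\|r\circ q'-r'\circ q'\|_1\le2\,\mathbb E|X-X'|.\tag{4.15}$$

*Step 2: a mass bound.* We claim that
$$\nu([x-5s,x+5s])\le320s\qquad\text{for }x\in[0,1],\ s\ge r(x),\ s>0.\tag{4.16}$$
Let $[u,v]:=\{|q-x|\le5s\}$, and suppose that $m:=v-u>320s$. Either $v-x\ge m/2$ or $x-u\ge m/2$. Reflection exchanges the roles of $\alpha$ and $\beta$, so we assume the former.

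For $a<u$ we have $g_-(a)\le x-5s$. For $a\in[u,v]$ we have
$$g_-(a)\le x+5s-(a-x-5s)^+\le x+5s-(a-v+m/4)^+.$$
The subtracted function is non-decreasing and has mean $m/32>10s$ on $[u,v]$. So every mean of $g_-$ over an interval ending at $v$ is at most $x-5s$. By (4.14), $\alpha(v)\le x-5s$. This contradicts
$$\alpha(v)\ge\alpha(q^{-1}(x))\ge x-4r(x)\ge x-4s,$$
and (4.16) follows.

*Step 3: adding noise.* Let $X\sim\nu$, let $U$ be independent and uniform on $[-1,1]$, and let $H$ be the distribution function of $\tilde X:=X+r(X)U$. We show that $H$ is 480-Lipschitz.

Let $I$ be an interval of length $\ell>0$. The event $\tilde X\in I$ requires $X\in E:=\{x\in[0,1]:\operatorname{dist}(x,I)\le r(x)\}$. If $E$ is non-empty, let $x_0$ minimize $r$ on $E$ and put $s:=r(x_0)+\ell$. For $x\in E$,
$$|x-x_0|\le r(x)+r(x_0)+\ell\le2r(x_0)+\ell+\tfrac12|x-x_0|,$$
so $|x-x_0|\le4s$. By (4.16),
$$\mathbb P(\tilde X\in I)\le320s\,\min\Big\{1,\frac\ell{2r(x_0)}\Big\}\le480\,\ell .$$

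*Step 4: the rule.* The variable $Y:=H(\tilde X)$ is uniform, and it equals $X$ when $\nu$ is uniform. Given a coupling $(X,X')$, use the same $U$ for both. Since $\tilde X'$ has density at most 480 and $\int|H-H'|\le\mathbb E|\tilde X-\tilde X'|$, we obtain from (4.15) that
$$\mathbb E|Y-Y'|\le480\,\mathbb E|\tilde X-\tilde X'|+480\int_{\mathbb R}|H-H'|\le1920\,\mathbb E|X-X'|.$$
Apply this construction to each coordinate of a sample from $\pi$, with independent noises, and let $R\pi$ be the resulting law. Summing the last inequality over the coordinates of an optimal coupling shows that $R$ is 1920-Lipschitz. ∎
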